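# Kernel-based functional principal components: exact conditions for the limit law and a second-order optimal bandwidth for rough processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study principal components of kernel-smoothed curves, for independent, centered, fully observed trajectories and a fixed positive eigenvalue. The kernel is an even density and the curves are reflected at the end points. For deterministic bandwidths tending to zero, the classical root-$n$ limit law holds if and only if one mixed moment is finite and smoothing moves the eigenfunctions by $o(n^{-1/2})$. For a simple eigenvalue, we give a data-driven bandwidth that preserves this law without smoothness assumptions. Under moment equivalence, power-law roughness conditions and a finite kernel variance, it attains asymptotically the largest reduction in mean square error available from any small deterministic bandwidth.

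*MSC:* primary 62H25; 62G20

*Keywords:* Functional principal components; Kernel methods; Bandwidth selection; Second-order optimality

## 1. Introduction

When the observations are curves, their main modes of variation are described by the eigenfunctions of the covariance operator. Dauxois et al. (1982) found the limit law of the empirical eigenvalues and eigenprojections under a fourth moment condition, and Hall and Hosseini-Nasab (2006) gave higher-order expansions. Smooth estimates based on roughness penalties were proposed by Rice and Silverman (1991) and Silverman (1996). Qi and Zhao (2011) gave sufficient conditions for the asymptotic normality of the latter.

Boente and Fraiman (2000) smoothed each curve with a kernel of bandwidth $h$. Their Theorem 3 recovers the law of Dauxois et al. when $E|X|^4<\infty$ and either $nh\to0$ or $nh^2\to0$, according to the regularity of the covariance. They left the choice of $h$ open. Whether smoothing lowers the mean square error had been examined for penalty methods, through perturbation expansions, by Pezzulli and Silverman (1993) and Silverman (1996).

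Later work has mostly concerned noisy, discretely observed curves. Sufficient conditions for limit laws appear in Hall et al. (2006), Zhou et al. (2025), Cai et al. (2026) and Holzmann and Wilk (2026). Minimax rates are given by Belhakem et al. (2025), Bourarach et al. (2026) and Yan and Yao (2026), and adaptive bandwidths by Wang et al. (2023). For fully observed curves and a fixed index, the optimal rate is $1/n$ with or without smoothing, so rates cannot tell whether smoothing helps.

In this paper we stay with fully observed centered curves, a fixed eigenvalue and the $L^2$ norm. We first replace both the moment and the bandwidth conditions of Boente and Fraiman by necessary and sufficient ones, for smoothing with reflection (Theorem 1). The bandwidth condition extends to random bandwidths and has an observable form. Under a mild moment assumption, Theorem 2 gives the exact bandwidth condition for their boundary convention, and it contains their limit theorem. For Brownian motion and an even kernel with finite variance, $nh\to0$ becomes $nh^3\to0$ under either convention.

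We then turn to a simple eigenvalue, under moment equivalence and power-law roughness conditions with unknown exponents. We find the best gain in mean square error that a small bandwidth can give (Theorem 3), and a data-driven bandwidth that attains it with the exact constant (Theorem 4). For Brownian motion, the gain is of order $n^{-3/2}$ and occurs at $h\asymp n^{-1/2}$, outside the range previously covered. We know of no earlier necessary and sufficient conditions, or second-order optimal bandwidth, for smoothed principal components.

Related phenomena are known elsewhere. See van der Vaart (1994) for smoothed empirical processes, Azzalini (1981) for distribution functions, and Dalalyan et al. (2006) and Dalalyan (2007) for second-order efficiency, and its adaptive attainment, in shift estimation.

## 2. Notation and preliminaries

Let $X,X_1,X_2,\dots$ be i.i.d. centered random elements of $H=L^2[0,1]$ with $E|X|^2<\infty$. Here $|\cdot|$ and $(\cdot,\cdot)$ are the norm and inner product of $H$, and $(u\otimes v)x=(v,x)u$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{\mathscr F}$ is the norm of the space $\mathscr F$ of Hilbert–Schmidt operators. For a random element $Y$ of $\mathbb R$, $H$ or $\mathscr F$, we write $[Y]_q$ for its $L^q$ norm. Put

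$$\Gamma=E(X\otimes X),\qquad \Gamma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i,\qquad \Delta=\Gamma_n-\Gamma .$$

The strong law in $\mathscr F$ gives $\|\Delta\|\to0$ a.s.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Gamma$. Fix one of them, $\lambda>0$, and let $\mathscr M=\{k:\lambda_k=\lambda\}$ and $m=\#\mathscr M$. Let $P$ be its eigenprojection and $Q=I-P$. Let $R$ equal $(\lambda-\Gamma)^{-1}$ on $QH$ and $0$ on $PH$. For self-adjoint $B=PBP$, let $\mu(B)=(\mu_k(B))_{k\in\mathscr M}$ list its eigenvalues on $PH$ in decreasing order.

Our moment condition is

$$E\big(|PX|^2|X|^2\big)<\infty. \tag{M}$$

Since $\|X\otimes PX\|_{\mathscr F}=|PX||X|$, under (M) the sequence $\sqrt n\Delta P$ converges in law in $\mathscr F$ to a centered Gaussian element $G$. Define

$$T=\big(RG+G^*R,\ \mu(PG)\big).$$

When $E|X|^4<\infty$, this is the limit of Dauxois et al. (1982).

The next lemma is standard perturbation theory (Kato, 1966). We prove it because we need the factor $\|BP\|$ in the remainders.

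**Lemma 1.** *Let $\Gamma'=\Gamma+B$ be compact, self-adjoint and non-negative, with eigenvalues $\lambda'_k$. Let $P'$ be its spectral projection for the indices in $\mathscr M$. If $\|B\|\le\delta_0$, then*

$$\|P'-P-RBP-PBR\|_{\mathscr F}\le C\|B\|\|BP\|,\qquad \max_{k\in\mathscr M}|\lambda_k'-\lambda-\mu_k(PBP)|\le C\|BP\|^2, \tag{1}$$

$$C^{-1}\|BP\|\le\|P'-P\|+\max_{k\in\mathscr M}|\lambda'_k-\lambda|\le C\|BP\|. \tag{2}$$

*The constants depend only on $m$, an upper bound for $\|\Gamma\|$ and a lower bound for the distance $d$ from $\lambda$ to the rest of the spectrum. If $m=1$, the analogue $R'$ of $R$ satisfies $\|R'-R\|\le C\|B\|$.*

**Proof.** Let $F=P'-P$. Integration over $|\zeta-\lambda|=d/2$ gives $\|F\|\le C\|B\|$ and

$$FP=\frac1{2\pi i}\oint(\zeta-\Gamma')^{-1}BP\,\frac{d\zeta}{\zeta-\lambda}=RBP+O(\|B\|\|BP\|).$$

Since $F=FP+PF+F^2$, we get $\|F\|\le C\|BP\|$. The first bound in (1) follows, as the ranks involved are at most $4m$.

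Next, $PP'(\Gamma'-\lambda)P'P=PBP+PFBP$. Also, $P'$ maps $PH$ onto $P'H$, with $|P'v|^2=|v|^2-|Fv|^2$. The minimax principle now gives the second bound in (1).

Inequality (2) follows from (1), because $BP=PBP+(\lambda-\Gamma)RBP$. Finally, for $m=1$ we have $R'=(2\pi i)^{-1}\oint(\zeta-\Gamma')^{-1}(\zeta-\lambda')^{-1}d\zeta$, which gives the last claim. □

## 3. The kernel-based estimates

Let $K$ be an even probability density, $K_h=h^{-1}K(\cdot/h)$ and $\widetilde K(\omega)=\int K(u)\cos(\omega u)\,du$. Extend $x\in H$ to an even function of period 2, and set

$$S_hx=K_h*x,\qquad S_0=I,\qquad D_h=I-S_h.$$

In the orthonormal basis $e_0=1$, $e_l(t)=\sqrt2\cos(\pi lt)$, the operator $D_h$ is diagonal, with entries $d_l(h)=1-\widetilde K(\pi lh)\in[0,2]$. So $S_h$ is a self-adjoint contraction. As $h\to0$, $D_h\to0$ uniformly on compact subsets of $H$ and, acting by left multiplication, on compact subsets of $\mathscr F$. In particular $\|D_h\Gamma\|\to0$.

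The smoothed curves $S_hX_i$ have empirical covariance operator $\Gamma_{nh}=S_h\Gamma_nS_h$. Let $\hat\lambda_{kh}$ be its eigenvalues and $\hat P_h$ its spectral projection for the indices in $\mathscr M$. We study

$$T_n(h)=\sqrt n\Big(\hat P_h-P,\ (\hat\lambda_{kh}-\lambda)_{k\in\mathscr M}\Big).$$

**Remark 1.** Boente and Fraiman (2000) extend each curve by the constants $X(0)$ and $X(1)$. That smoother is not bounded on $L^2$, so it is treated separately in Theorem 2.

### 3.1. Properties of the smoother

**Lemma 2.** *If $\int u^2K(u)\,du<\infty$, then $d_l(h)\asymp\min(l^2h^2,1)$ and $cD_h\le I-S_h^2\le2D_h$ for some $c>0$. Moreover, $d_l(h')/d_l(h)\to1$ as $h'/h\to1$, uniformly in $l\ge1$ and $h>0$.*

**Proof.** The function $\widetilde K$ is continuous, vanishes at infinity and satisfies $|\widetilde K(\omega)|<1$ for $\omega\ne0$. Also, $(1-\widetilde K(\omega))/\omega^2$ has a positive limit at $0$. These facts give the first two claims. They also show that $x\mapsto\log(1-\widetilde K(e^x))$ is uniformly continuous, which gives the third. □

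## 4. Asymptotic results

### 4.1. Asymptotic distribution

**Proposition 1.** *Let $\hat h\to0$ in probability, and put $D=D_{\hat h}$ and $B_n=\Gamma_{n\hat h}-\Gamma$. Then $\|B_n\|\to0$ in probability. Under (M),*

$$\sqrt nB_nP=\sqrt n\Delta P-\sqrt n(\lambda+\Gamma)DP+o_p\big(1+\sqrt n\|DP\|\big). \tag{3}$$

**Proof.** We have $\|B_n\|\le\|\Delta\|+2\|D\Gamma\|$. With $S=I-D$, the identity $\Gamma P=\lambda P$ gives

$$B_nP=\Delta P-D\Delta P-(\lambda+S\Gamma_n)DP .$$

Here $\|S\Gamma_n-\Gamma\|\le\|\Delta\|+\|D\Gamma\|=o_p(1)$. Under (M), $\sqrt n\Delta P$ is tight in $\mathscr F$, so $\sqrt nD\Delta P=o_p(1)$. □

The next proof adapts the usual symmetrization argument for the converse of the central limit theorem (Ledoux and Talagrand, 1991, Chapter 10).

**Proposition 2.** *If $h_n\to0$ is deterministic and $T_n(h_n)$ is bounded in probability, then (M) holds.*

**Proof.** Let $Y_{in}=S_{h_n}X_i\otimes PS_{h_n}X_i$. By (2), $n^{-1/2}\sum_i(Y_{in}-\lambda P)=O_p(1)$. Let $Z_{in}=Y_{in}-Y'_{in}$, where the prime refers to an independent sample. Choose $t$ such that $\Pr(\|n^{-1/2}\sum_i Z_{in}\|_{\mathscr F}>t)\le1/32$ for all $n$.

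Fix $M$, and put

$$W=n^{-1/2}\sum_iZ_{in}1\{\|Z_{in}\|_{\mathscr F}\le M\},\qquad s_n^2=E\|W\|_{\mathscr F}^2.$$

Reversing the signs of the terms larger than $M$ does not change the law of the full sum. Hence $\Pr(\|W\|_{\mathscr F}>t)\le1/16$. On the other hand, $E\|W\|_{\mathscr F}^4\le3s_n^4+M^2s_n^2/n$, so the Paley–Zygmund inequality gives

$$\Pr\big(\|W\|_{\mathscr F}^2\ge s_n^2/2\big)\ge\big(12+4M^2/(ns_n^2)\big)^{-1}.$$

Therefore $s_n^2\le2t^2$ for large $n$. Apply Fatou's lemma and then let $M\to\infty$. This gives $E\|X\otimes PX-X'\otimes PX'\|_{\mathscr F}^2\le2t^2$, which implies (M). □

**Theorem 1.** *Let $K$ be an even density, $E|X|^2<\infty$, and let $\lambda>0$ have any multiplicity.*

(a) *Let $h_n\to0$ be deterministic. Then $T_n(h_n)$ is bounded in probability if and only if (M) holds and $\sqrt n\|D_{h_n}P\|=O(1)$. It converges in law, to a limit in which the sum of the eigenvalue coordinates has mean zero, if and only if*

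$$\text{(M) holds}\qquad\text{and}\qquad\sqrt n\,\|D_{h_n}P\|\to0 .$$

*The limit is then $T$.*

(b) *Assume (M), and let $\hat h\to0$ in probability, with arbitrary dependence on the data. The following are equivalent:*

- (i) *$T_n(\hat h)\to T$ in law;*
- (ii) *$\sqrt n\|D_{\hat h}P\|\to0$ in probability;*
- (iii) *$\sqrt n\|D_{\hat h}\hat P_0\|\to0$ in probability.*

**Proof.** By Proposition 2 we may assume (M) throughout. Since $\|(\lambda+\Gamma)DP\|\ge\lambda\|DP\|$, (2) and (3) show that $T_n(\hat h)=O_p(1)$ if and only if $\sqrt n\|DP\|=O_p(1)$. By (1) and (3), (ii) implies (i). In particular $\sqrt n(\hat P_0-P)$ is tight, so $\sqrt nD(\hat P_0-P)=o_p(1)$. Hence (ii) and (iii) are equivalent.

It remains to derive (ii) when $T_n(\hat h)$ converges to a limit whose eigenvalue coordinates have a centered sum. Note that $T$ is such a limit. We know that $\sqrt n\|DP\|=O_p(1)$, so (1) and (3) give

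$$\sqrt n\sum_{k\in\mathscr M}(\hat\lambda_{k\hat h}-\lambda)=\sqrt n\operatorname{tr}(P\Delta P)-2\lambda\sqrt n\operatorname{tr}(PDP)+o_p(1).$$

The left side and the first term on the right have centered limits, while $\operatorname{tr}(PDP)\ge0$. Passing to jointly convergent subsequences, we conclude that

$$\sqrt n\operatorname{tr}(PDP)=\sqrt n\sum_ld_l(\hat h)|Pe_l|^2=o_p(1).$$

Hence $\sqrt nPDP=o_p(1)$, and $\sqrt nPDe_l=\sqrt n\,d_l(\hat h)Pe_l=o_p(1)$ for each $l$. Again by (1) and (3),

$$\sqrt n(\lambda+\Gamma)QDP=\sqrt nQ\Delta P-\sqrt n(\lambda-\Gamma)(\hat P_{\hat h}-P)P+o_p(1).$$

The right side is tight and $\lambda+\Gamma$ is invertible, so $\sqrt nDP$ is tight in $\mathscr F$. The adjoint of any subsequential limit annihilates every $e_l$. So that limit is zero, which proves (ii). □

**Remark 2.** Suppose that $m=1$, $P=\phi\otimes\phi$ and $\xi=(X,\phi)$. The exact conditions then read $E(\xi^2|X|^2)<\infty$ and $\sqrt n|S_h\phi-\phi|\to0$. Under them, with the sign convention $(\hat\phi_h,\phi)\ge0$,

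$$\sqrt n(\hat\lambda_h-\lambda,\ \hat\phi_h-\phi)\to\big((Z,\phi),\,RZ\big)\quad\text{in law},$$

where $Z$ is centered Gaussian with the covariance of $\xi X$. If the principal component scores are independent, only $\xi$ needs a fourth moment. The regularity of the paths plays no role. For instance, if $K$ has finite variance and $0<\sum l^4(\phi,e_l)^2<\infty$, Lemma 2 turns the bandwidth condition into $nh^4\to0$.

We now allow any deterministic smoother. Let $X^{(n)}=f_n(X)$ with $f_n$ measurable, and let $\Gamma^{(n)}=E(X^{(n)}\otimes X^{(n)})$. Compute $T_n$ from the curves $f_n(X_i)$, and put $W_n=X^{(n)}\otimes PX^{(n)}-X\otimes PX$.

**Theorem 2.** *Assume (M), $E|X^{(n)}-X|^2\to0$ and*

$$E\min\big(\|W_n\|_{\mathscr F}^2,\ \sqrt n\|W_n\|_{\mathscr F}\big)\to0. \tag{4}$$

*Then $T_n\to T$ in law if and only if $\sqrt n\|(\Gamma^{(n)}-\Gamma)P\|\to0$.*

**Proof.** Let $\Gamma+B_n$ be the empirical covariance operator of the smoothed curves. Then $E\|B_n-\Delta\|_{\mathscr F}\to0$. Split $W_n$ according to whether $\|W_n\|_{\mathscr F}\le\sqrt n$. Bound the centered sum of the small parts in $L^2$, and that of the large parts in $L^1$. By (4),

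$$\sqrt nB_nP=\sqrt n\Delta P+\Lambda_n+o_p(1),\qquad \Lambda_n=\sqrt n(\Gamma^{(n)}-\Gamma)P .$$

Sufficiency now follows from (1).

Conversely, suppose that $T_n\to T$. Then $\Lambda_n$ is bounded by (2), and $R\sqrt n\Delta P+R\Lambda_n\to RG$ in law by (1). So $R\Lambda_n$ is relatively compact, and comparison of means shows that its only limit point is $0$. Thus $Q\Lambda_n\to0$. If $\Lambda$ is a limit point of $P\Lambda_n$, then $\mu(PG+\Lambda)$ and $\mu(PG)$ have the same law. Taking expected sums of squares gives $\|\Lambda\|_{\mathscr F}=0$. □

**Remark 3.** Consider continuous paths, the estimate of Boente and Fraiman (2000) and $h\to0$. Their hypotheses give $nE|X^{(n)}-X|^2\to0$, by their formula (23). This implies $\sqrt nE\|W_n\|_{\mathscr F}\to0$, so their limit theorem follows, with (M) in place of $E|X|^4<\infty$. Moreover, $|X^{(n)}|\le|X|+|X(0)|+|X(1)|$. By dominated convergence, the assumptions of Theorem 2 therefore hold for every $h\to0$ once this bound has a finite fourth moment.

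For example, let $X$ be Brownian motion and let $K$ be even with finite variance. Write $\phi_h$ for $\phi$ smoothed with constant extension. Then

$$(\Gamma^{(n)}-\Gamma)\phi=\lambda(\phi_h-\phi)+E\big[X^{(n)}(X^{(n)}-X,\phi)\big].$$

Each extended section $\min(s,\cdot)$ has a derivative of total variation at most 2, so smoothing changes it by $O(h^2)$ in $L^1$. The last term is thus uniformly $O(h^2)$. The extension of $\phi$ is $\phi'(0)t_+$ plus a function with Lipschitz derivative, and $\phi'(0)\neq0$. Hence

$$\phi_h(t)-\phi(t)=\phi'(0)\,h\int(u-t/h)_+K(u)\,du+O(h^2),$$

and $|\phi_h-\phi|\asymp h^{3/2}$. The limit law holds if and only if $nh^3\to0$.

### 4.2. Mean square error

From now on $m=1$ and $K$ has finite variance. We use the notation of Remark 2, and write $\hat\phi=\hat\phi_0$ and $\hat\lambda=\hat\lambda_0$. The loss and the risk are

$$L(h)=1-(\hat\phi_h,\phi)^2=\tfrac12\|\hat P_h-P\|_{\mathscr F}^2,\qquad r_n(h)=EL(h).$$

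We will use the following moment condition, which Gaussian processes satisfy.

**(H1)** $\Pr(\xi=0)=0$, and for each $q\ge2$ there is $C_q$ such that $[(X,v)]_q\le C_q(\Gamma v,v)^{1/2}$ for all $v\in H$.

Put $\Sigma=E(\xi^2X\otimes X)$ and $A=R(\lambda+\Gamma)$, and define

$$b_h=AD_h\phi,\qquad g_h=\lambda^{-2}E\big[\xi^2(|X|^2-|S_hX|^2)\big],\qquad J_h=\frac{g_h}n-|b_h|^2 .$$

We will see that $J_h$ is the gain due to smoothing. Errors will be measured by

$$\tau_h=\operatorname{tr}(D_h\Gamma),\qquad\eta_h=\|D_h\Gamma\|,\qquad\sigma_h^2=|D_h\phi|^2+\tau_h/n .$$

Note that $|D_h\phi|\le\eta_h/\lambda$. We drop the subscript $h$ when no confusion is possible.

Under (H1), $c\Gamma\le\Sigma\le C\Gamma$. The upper bound is the Cauchy–Schwarz inequality. The lower bound follows, for small $s$, from

$$E\xi^2(X,v)^2\ge s^2\big\{1-C_4^2\Pr(|\xi|<s)^{1/2}\big\}(\Gamma v,v).$$

By Lemma 2, both $g_h$ and $t_h:=\lambda^{-2}\operatorname{tr}(D_h\Sigma)$ are therefore of exact order $\tau_h$.

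Let $V_i=\xi_iX_i-\lambda\phi$, which has mean zero and covariance $\Sigma-\lambda^2P$. Put

$$\bar V=\Delta\phi,\qquad y=\phi+\bar V/\lambda,\qquad z=R\bar V,\qquad u_h=AD_hy,\qquad\delta=\|\Delta\| .$$

By Hölder's inequality, $V_1$ also satisfies the moment bound in (H1). Minkowski's inequality then gives $[BX]_q+[BV_1]_q\le C_q\|B\Gamma^{1/2}\|_{\mathscr F}$ for bounded $B$. We also use Burkholder's inequality $[\sum Y_i]_q^2\le C_q\sum[Y_i]_q^2$, valid for $q\ge2$ and Hilbert-valued martingale differences (see Pinelis, 1994). It yields, for every $q\ge 2$,

$$[\Delta]_q\le C_qn^{-1/2},\qquad[D\Delta]_q\le C_q\sqrt{\tau/n},\qquad[Dy]_q\le C_q\sigma. \tag{5}$$

**Proposition 3.** *Let $\varepsilon=(\eta+\delta)|Dy|+\delta\|D\Gamma_n\|$. If $\eta$ and $\delta$ are below a fixed positive constant, then $|D\hat\phi-Dy|\le C\delta\|D\Gamma_n\|$ and*

$$\|\hat P_h-\hat P_0+u\otimes\phi+\phi\otimes u\|_{\mathscr F}\le C\varepsilon, \tag{6}$$

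$$\big|L(0)-L(h)-2(u,z)+|u|^2\big|\le C\{\varepsilon(|u|+\varepsilon+\delta)+\delta^2|u|\}. \tag{7}$$

**Proof.** We have $D\hat\phi-Dy=D\Gamma_n(\hat\phi/\hat\lambda-\phi/\lambda)$, which gives the first claim.

Apply Lemma 1 with $\Gamma_n$ in place of $\Gamma$, and $B=\Gamma_{nh}-\Gamma_n$. Then

$$\|B\|\le2\eta+4\delta,\qquad B\hat\phi=-(\hat\lambda+S\Gamma_n)D\hat\phi .$$

If $\hat R$ is the analogue of $R$ for $\Gamma_n$, then $\hat R(\hat\lambda+S\Gamma_n)=A+O(\eta+\delta)$. Since $|\hat\phi-\phi|\le C\delta$, (1) gives (6).

By (1) again, $\hat P_0-P=z\otimes\phi+\phi\otimes z+O(\delta^2)$. Both $u$ and $z$ are orthogonal to $\phi$. Expanding $\frac12\|(\hat P_h-\hat P_0)+(\hat P_0-P)\|_{\mathscr F}^2$ gives (7). □

The operators $A^2-I$ and $\lambda RA-I$ have the form $f(\Gamma)\Gamma$ with $f$ bounded on the spectrum, and $\|\Gamma D\|=\eta$. Hence

$$\begin{aligned}|u|^2&=|b|^2+2\lambda^{-1}(b,AD\bar V)+\lambda^{-2}(D^2\bar V,\bar V)+O(\eta|\bar V|^2),\\ (u,z)&=(b,z)+\lambda^{-2}(D\bar V,\bar V)+O(\eta|\bar V|^2).\end{aligned} \tag{8}$$

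**Proposition 4.** *Assume (H1), and let $B=D$ or $B=D^2$. Then $E(B\bar V,\bar V)=n^{-1}\{\operatorname{tr}(B\Sigma)+O(\eta)\}$ and, for every $q\ge2$,*

$$\big[(B\bar V,\bar V)-E(B\bar V,\bar V)\big]_q\le\frac{C_q}n\Big(\sqrt{\eta\tau}+\frac{\tau}{\sqrt n}\Big),\qquad[(b,AD\bar V)]_q\le C_q|b|\sqrt{\eta/n}.$$

**Proof.** The mean follows from the covariance of $V_1$. Since $0\le B\le2D$, we have $[(BV_1,V_1)]_q\le C_q\tau$. So the centered diagonal terms of $(B\bar V,\bar V)$ contribute at most $C_q\tau n^{-3/2}$.

The off-diagonal terms sum to $2n^{-2}\sum_i(V_i,B\sum_{k<i}V_k)$. Two applications of Burkholder's inequality bound this in $L^q$ by $C_qn^{-1}\|\Gamma^{1/2}B\Gamma^{1/2}\|_{\mathscr F}$. The non-negative operator $\Gamma^{1/2}B\Gamma^{1/2}$ has trace at most $2\tau$. Its norm is the spectral radius of $B\Gamma$, which is at most $2\eta$. So its Hilbert–Schmidt norm is at most $2\sqrt{\eta\tau}$.

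The last bound follows from $\|\Gamma^{1/2}D\|^2=\|D\Gamma D\|\le2\eta$. □

The next condition says that the paths are rougher than the functions in the range of $\Gamma$.

**(H2)** For some $a,\kappa,\beta>0$, as $h\to0$,

$$\tau_h\asymp h^a,\qquad\|D_h\Gamma\|+\|D_h\Sigma\|=O(h^{a+\kappa}),\qquad|D_h\phi|\asymp|QD_h\phi|\asymp h^\beta .$$

With independent scores, $\Sigma=\lambda\Gamma+(E\xi^4-\lambda^2)P$, and the bound on $D_h\Sigma$ follows from that on $D_h\Gamma$. Condition (H2) forces $\beta\ge a+\kappa$. It also gives $|b_h|\asymp h^\beta$, since $A$ is bounded below on $QH$. Put

$$h_*=n^{-1/(2\beta-a)},\qquad\tau_*=h_*^a,\qquad\rho_*=h_*^{2\beta}=\tau_*/n,\qquad\theta=h_*^\kappa .$$

From $\beta\ge a+\kappa$ we get

$$n^{-1/2}\le\theta\sqrt{\tau_*},\qquad\sqrt{\rho_*}/n\le\theta\rho_* . \tag{9}$$

**Theorem 3.** *Let $m=1$, let $K$ be an even density with finite variance, and assume (H1).*

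(a) *There are $h_0>0$ and $C$ such that, for all $n$ and $h\le h_0$,*

$$|r_n(0)-r_n(h)-J_h|\le C\big\{(\eta_h+n^{-1/2})\sigma_h^2+(\eta_h+\sigma_h)/n+n^{-3}\big\}. \tag{10}$$

(b) *Assume also (H2). If $h_0$ is small enough, then $\rho_n:=\sup_{0\le h\le h_0}J_h\asymp n^{-2\beta/(2\beta-a)}$ and*

$$\inf_{0\le h\le h_0}r_n(h)=r_n(0)-(1+o(1))\rho_n .$$

**Proof.** (a) By (8) and Proposition 4, $E\{2(u,z)-|u|^2\}=J_h+O(\eta/n)$. By (5),

$$[\varepsilon]_2\le C\{(\eta+n^{-1/2})\sigma+\eta n^{-1/2}\},\qquad\big[\,|u|+\varepsilon+\delta\,\big]_2\le C(\sigma+n^{-1/2}).$$

Take expectations in (7), and use $\eta\sigma n^{-1/2}\le\eta\sigma^2+\eta/n$. The event on which $\delta$ is too large for Proposition 3 has probability $O(n^{-q})$ for every $q$, so it contributes $O(n^{-3})$.

(b) We have $g_h\asymp h^a$ and $|b_h|^2\asymp h^{2\beta}$. Hence $\rho_n\asymp\rho_*$, and the supremum may be restricted to an interval $[c_0h_*,C_0h_*]$. With $C_0$ large, also $J_h\le-c\sigma_h^2$ for $C_0h_*\le h\le h_0$.

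For $h\le C_0h_*$, (9) shows that the right side of (10) is $o(\rho_*)$, uniformly. For $C_0h_*\le h\le h_0$, it is at most $(Ch_0^\kappa+o(1))\sigma_h^2$. If $h_0$ is small, these larger bandwidths therefore give $r_n(h)>r_n(0)$. □

**Remark 4.** Let $X$ be Gaussian with $E(X(t)-X(s))^2\asymp|t-s|$. Suppose that $\Gamma$ maps $H$ boundedly into the Sobolev space $W^{2,2}[0,1]$, and that $\phi'(0)^2+\phi'(1)^2>0$. This covers every eigenfunction of Brownian motion, the Brownian bridge and the stationary Ornstein–Uhlenbeck process. With the reflected extension,

$$\tau_h=\tfrac12\int_0^1\!\!\int K(u)\,E(X(t+hu)-X(t))^2\,du\,dt\asymp h .$$

For $f\in W^{2,2}$ and $l\ge1$, integration by parts gives

$$(f,e_l)=\frac{\sqrt2\{(-1)^lf'(1)-f'(0)\}-(f'',e_l)}{(\pi l)^2}.$$

By Lemma 2, $\eta_h=O(h^{3/2})$, $|D_h\phi|\asymp h^{3/2}$ and $(D_h\phi,\phi)=O(h^2)$. So (H2) holds with $a=1$, $\kappa=1/2$ and $\beta=3/2$. The best bandwidth is of order $n^{-1/2}$, and $\rho_n\asymp n^{-3/2}$. In contrast, (10) shows that bandwidths with $nh\to0$ change the risk by only $o(n^{-2})$.

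For Brownian motion, $(\Gamma e_l,e_l)=(\pi l)^{-2}$ and $(\phi,e_l)^2\sim4/(\lambda\pi^4l^4)$. Also $|b_h|\sim|D_h\phi|$, because $A-I$ is compact and $h^{-3/2}D_h\phi\to0$ weakly. Riemann sums give $g_h\sim c_1h/\lambda$ and $|b_h|^2\sim c_2h^3/\lambda$, where

$$c_1=\frac1\pi\int_0^\infty\frac{1-\widetilde K(\omega)^2}{\omega^2}\,d\omega,\qquad c_2=\frac4\pi\int_0^\infty\frac{(1-\widetilde K(\omega))^2}{\omega^4}\,d\omega .$$

Thus $\rho_n\sim\dfrac{2c_1}{3\lambda}\Big(\dfrac{c_1}{3c_2}\Big)^{1/2}n^{-3/2}$.

### 4.3. Bandwidth selection

We estimate the gain $J_h$ by a criterion in the spirit of Mallows (1973):

$$\hat J_h=\frac{2\hat t_h}n-\big\{1-(\hat\phi_h,\hat\phi)^2\big\},\qquad\hat t_h=\frac1{n\hat\lambda^2}\sum_{i=1}^n(X_i,\hat\phi)^2(X_i,D_hX_i).$$

The main difficulty is the term $(b_h,z)$ in (8). It is centered for fixed $h$, but near $h_*$ its fluctuations can exceed $\rho_n$ by a power of $n$. Even a weak dependence between the bandwidth and this term could cancel the gain.

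We therefore use smooth weights, as in exponential weighting (Leung and Barron, 2006). The weights are scale-free, because the size of the gain is unknown. The dependence is then controlled by a leave-one-out expansion, as in Stein (1972). Let

$$\mathscr G=\big\{e^{-k/\log n}/\log n:\ k=0,\dots,\lfloor\log^3n\rfloor\big\},\qquad p=\lceil\log^2n\rceil,$$

and define probabilities on $\mathscr G$ by

$$w_h\ \propto\ (\hat J_h)_+^p\ 1\big\{n|D_h\hat\phi|^2\le1/\log n\big\}.$$

Draw $\hat h$ from $(w_h)$. If $\hat\lambda=0$ or all these numbers vanish, put $\hat h=0$. The rule involves no tuning constants and no knowledge of $a$, $\kappa$ or $\beta$. Below, $r_n(\hat h)=EL(\hat h)$ includes the average over the draw.

**Theorem 4.** *Let $m=1$ and let $K$ be an even density with finite variance.*

(a) *Under (M) alone, $T_n(\hat h)\to T$ in law.*

(b) *Under (H1) and (H2), with $h_0$ as in Theorem 3(b), $r_n(\hat h)=r_n(0)-(1+o(1))\rho_n$. Thus $r_n(\hat h)<r_n(0)$ for large $n$, and*

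$$\frac{r_n(0)-r_n(\hat h)}{r_n(0)-\inf_{0\le h\le h_0}r_n(h)}\longrightarrow1 .$$

**Proof.** (a) By construction, $\hat h\le1/\log n$ and $\sqrt n\|D_{\hat h}\hat P_0\|\le(\log n)^{-1/2}$. Apply Theorem 1(b).

(b) Let $\Theta_h=n^{-1}\sum_i(X_i,D_hX_i)X_i\otimes X_i$, so that $\hat t_h=\hat\lambda^{-2}(\Theta_h\hat\phi,\hat\phi)$ and $t_h=\lambda^{-2}(E\Theta_h\phi,\phi)$. As in (5),

$$\|E\Theta_h\|\le C\tau_h,\qquad[\Theta_h-E\Theta_h]_q\le C_q\tau_hn^{-1/2}. \tag{11}$$

Fix a small $\epsilon>0$. Put $\epsilon'=\epsilon(2\beta-a)/4$ and $\mathscr G'=\{h\in\mathscr G:h\le n^\epsilon h_*\}$. Let $\Omega_n$ be the event on which each random quantity in (5), Proposition 4 and (11) satisfies its bound for all $h\in\mathscr G$, with $n^{\epsilon'}$ in place of $C_q$. By Markov's inequality, $\Pr(\Omega_n^c)=O(n^{-q})$ for every $q$. Since $L\le1$ and $\rho_*\ge n^{-2}$, the contribution of $\Omega_n^c$ to the expectations below is $o(\rho_*)$.

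We write $Y\preceq s$ if $|Y|\le n^{C\epsilon}s$ for large $n$, uniformly on $\mathscr G'$, and on $\Omega_n$ if $Y$ is random. Here $C$ depends only on $a,\kappa,\beta$. Powers of $p$ and of $\#\mathscr G$ are absorbed in this notation. Since $\theta$ and $\tau_*$ are negative powers of $n$, we may take $\epsilon$ so small that every factor $n^{C\epsilon}\sqrt\theta$ or $n^{C\epsilon}\sqrt{\tau_*}$ below tends to zero.

*Step 1: large bandwidths get no weight.* Let $h\in\mathscr G\setminus\mathscr G'$. Then $\sqrt{\tau_h/n}\le Cn^{-2\epsilon'}h^\beta$ and $\eta_h\le C\sqrt{\tau_h}$, while $\eta_h\to0$ uniformly. On $\Omega_n$ it follows that $|u_h-b_h|+\varepsilon_h=o(h^\beta)$ and $\hat t_h/n=o(h^{2\beta})$. By (6), $1-(\hat\phi_h,\hat\phi)^2\ge ch^{2\beta}$. Hence $\hat J_h<0$.

*Step 2: approximations on $\mathscr G'$.* Here

$$\tau_h\preceq\tau_*,\qquad\eta_h+\|D_h\Sigma\|\preceq\theta\tau_*,\qquad|b_h|+|D_hy|\preceq\sqrt{\rho_*},\qquad\delta\preceq n^{-1/2}.$$

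Using (9) and $\tau_*n^{-1/2}=\sqrt{\tau_*\rho_*}$, we get $\varepsilon_h\preceq\theta\sqrt{\tau_*\rho_*}$. Proposition 3 then gives $n|D_h\hat\phi|^2\preceq\tau_*$, so the indicator in $w_h$ equals one. By (11), $\hat t_h-t_h\preceq\tau_*n^{-1/2}$.

Define $M_h(x)=2t_h/n-|AD_hx|^2$ for $x\in H$. From (6) and (9),

$$\hat J_h-M_h(y)\preceq\theta\sqrt{\tau_*}\,\rho_* . \tag{12}$$

Note that $g_h=2t_h-\lambda^{-2}\operatorname{tr}(D_h^2\Sigma)$. So (7), (8), (12) and Proposition 4 give

$$\hat J_h-J_h\preceq\sqrt\theta\rho_*,\qquad L(0)-L(h)-\hat J_h-2(b_h,z)\preceq\sqrt\theta\rho_* . \tag{13}$$

*Step 3: the weights locate the maximum.* Every $h\in[c_0h_*,C_0h_*]$ has a neighbour $h'\in\mathscr G'$ with $|\log(h'/h)|\le1/\log n$. By Lemma 2, $|b_{h'}-b_h|=o(h^\beta)$ and $g_{h'}-g_h=o(h^a)$. Thus $\max_{\mathscr G'}J_h\sim\rho_n$. By (13), $\max\hat J_h\sim\rho_n$ uniformly on $\Omega_n$.

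A bandwidth with $\hat J_h\le(1-1/\log n)\max\hat J$ has weight at most $1/n$, and only positive values of $\hat J_h$ get weight. Hence $\sum w_h\hat J_h\sim\rho_n$ on $\Omega_n$. By (13),

$$r_n(0)-r_n(\hat h)=(1+o(1))\rho_n+2E\Big[1_{\Omega_n}\sum_{h\in\mathscr G'}w_h(b_h,z)\Big]. \tag{14}$$

*Step 4: the last term of (14) is $o(\rho_*)$.* For $x\in\mathbb R^{\mathscr G'}$, let

$$\omega_h(x)=\frac{(x_h)_+^p}{(\rho_n/2)^p+\sum_{h'}(x_{h'})_+^p}.$$

The denominator is at least $\max(\rho_n/2,\max_{h'}x_{h'})^p$. So the partial derivatives of order $k=1,2$ are bounded everywhere by $C(p/\rho_n)^k$. On $\Omega_n$ we have $|w_h-\omega_h(\hat J)|\le(2/3)^p$. Together with (12), this gives

$$w_h-\omega_h(M(y))\preceq\theta\sqrt{\tau_*}.$$

Also $(b_h,z)\preceq\sqrt{\rho_*/n}=\rho_*/\sqrt{\tau_*}$. So we may replace $w_h$ by $\omega_h(M(y))$ in (14), at a cost $\preceq\theta\rho_*$, and then remove the indicator. By exchangeability,

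$$E\big[\omega_h(M(y))(b_h,z)\big]=E\big[\omega_h(M(y))(Rb_h,V_1)\big]. \tag{15}$$

Let $y'=y-V_1/(n\lambda)$, which is independent of $V_1$. Then $M_{h'}(y)-M_{h'}(y')=\alpha_{h'}+\alpha'_{h'}$, where

$$\alpha_{h'}=-\frac2{n\lambda}(AD_{h'}y',AD_{h'}V_1),\qquad\alpha'_{h'}=-\frac{|AD_{h'}V_1|^2}{n^2\lambda^2}.$$

These satisfy $[\alpha_{h'}]_4\preceq\rho_*n^{-1/2}$ and $[\alpha'_{h'}]_4\preceq\rho_*/n$. Taylor's formula gives

$$\omega_h(M(y))=\omega_h(M(y'))+\sum_{h'}\partial_{h'}\omega_h(M(y'))\,\alpha_{h'}+U,\qquad[U]_2\preceq1/n .$$

Insert this in (15). The first term contributes zero, by independence. The term $U$ contributes $\preceq\sqrt{\rho_*}/n\le\theta\rho_*$. For the linear terms, since $PR=0$,

$$E\big[\alpha_{h'}(Rb_h,V_1)\mid y'\big]=-\frac2{n\lambda}\big(AD_{h'}y',\ AD_{h'}\Sigma Rb_h\big).$$

The $L^1$ norm of this variable is $\preceq n^{-1}\sqrt{\rho_*}\cdot\theta\tau_*\cdot\sqrt{\rho_*}=\theta\rho_*^2$. The derivatives of $\omega_h$ are $\preceq1/\rho_*$, so the linear terms contribute $\preceq\theta\rho_*$.

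Summing over $h\in\mathscr G'$ shows that the last term of (14) is $o(\rho_*)$. The statement about the ratio follows from Theorem 3(b). □

**Remark 5.** The random draw can be avoided by smoothing with the mixture kernel $\sum_hw_hK_h$, with no smoothing when $\hat h=0$. Proposition 3 uses only that the smoother is a self-adjoint contraction. The bounds in Step 2 on $\eta$, $|Dy|$ and $\|D\Gamma_n\|$ pass to convex combinations, and $u\mapsto2(u,z)-|u|^2$ is concave. So, under (H1) and (H2), this estimate has risk at most $r_n(0)-(1+o(1))\rho_n$.

**Remark 6.** The optimality in Theorem 4 holds for each fixed law of $X$, relative to the bandwidths in $[0,h_0]$ for the chosen kernel. It is not a minimax statement over all estimates. Theorems 3 and 4 concern reflection at the end points. Condition (H2) excludes paths with $E|X'|^2<\infty$: for them $\tau_h=O(h^2)$, whereas $\eta_h\ge ch^2$ unless $\Gamma e_l=0$ for all $l\ge1$. Theorems 1, 3(a) and 4(a) do not need (H2).

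## References

Azzalini, A., 1981. A note on the estimation of a distribution function and quantiles by a kernel method. Biometrika 68, 326–328.

Belhakem, R., Picard, F., Rivoirard, V., Roche, A., 2025. Minimax estimation of functional principal components from noisy discretized functional data. Scand. J. Statist., doi:10.1111/sjos.12719.

Boente, G., Fraiman, R., 2000. Kernel-based functional principal components. Statist. Probab. Lett. 48, 335–345.

Bourarach, N., Picard, F., Rivoirard, V., Roche, A., 2026. Minimax estimation of functional principal components from noisy discretized functional data: the case of smooth processes. arXiv:2605.06417.

Cai, L., Li, W., Hu, Q., 2026. Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Dalalyan, A.S., 2007. Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. Math. Methods Statist. 16, 42–62.

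Dalalyan, A.S., Golubev, G.K., Tsybakov, A.B., 2006. Penalized maximum likelihood and semiparametric second-order efficiency. Ann. Statist. 34, 169–201.

Dauxois, J., Pousse, A., Romain, Y., 1982. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. J. Multivariate Anal. 12, 136–154.

Hall, P., Hosseini-Nasab, M., 2006. On properties of functional principal components analysis. J. Roy. Statist. Soc. Ser. B 68, 109–126.

Hall, P., Müller, H.-G., Wang, J.-L., 2006. Properties of principal component methods for functional and longitudinal data analysis. Ann. Statist. 34, 1493–1517.

Holzmann, H., Wilk, K., 2026. Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Kato, T., 1966. Perturbation Theory for Linear Operators. Springer, Berlin.

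Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer, Berlin.

Leung, G., Barron, A.R., 2006. Information theory and mixing least-squares regressions. IEEE Trans. Inform. Theory 52, 3396–3410.

Mallows, C.L., 1973. Some comments on $C_p$. Technometrics 15, 661–675.

Pezzulli, S.D., Silverman, B.W., 1993. Some properties of smoothed principal components analysis for functional data. Comput. Statist. 8, 1–16.

Pinelis, I., 1994. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22, 1679–1706.

Qi, X., Zhao, H., 2011. Some theoretical properties of Silverman's method for smoothed functional principal component analysis. J. Multivariate Anal. 102, 741–767.

Rice, J., Silverman, B.W., 1991. Estimating the mean and covariance structure nonparametrically when the data are curves. J. Roy. Statist. Soc. Ser. B 53, 233–243.

Silverman, B.W., 1996. Smoothed functional principal components analysis by choice of norm. Ann. Statist. 24, 1–24.

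Stein, C., 1972. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. Proc. Sixth Berkeley Symp. Math. Statist. Probab. 2, 583–602.

van der Vaart, A.W., 1994. Weak convergence of smoothed empirical processes. Scand. J. Statist. 21, 501–504.

Wang, S.G.W., Patilea, V., Klutchnikoff, N., 2023. Adaptive functional principal components analysis. arXiv:2306.16091.

Yan, S., Yao, F., 2026. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Zhou, H., Wei, D., Yao, F., 2025. Theory of functional principal component analysis for discretely observed data. Ann. Statist.; arXiv:2209.08768.
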